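# The GKK Algorithm Tracks a Fixed Point over Simple Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohlmann proved that, over mean-payoff games with no simple cycle of sum zero, the algorithm of Gurvich, Karzanov and Khachiyan (GKK) stops within $N+E^++E^-+1\le nN+1$ iterations. Here $n$ is the number of vertices, and $N$, $E^+$ and $E^-$ are the largest absolute values of a weight, a finite energy value and a finite dual-energy value. We give a shorter proof of this theorem. The potential accumulated by the algorithm solves the optimality equations of the game clipped to $[0,\Delta]$, where $\Delta$ is the total length of the steps taken. These equations have only one solution, and for $\Delta\ge N+E^++E^-$ it can be written down from the energy values. Both the bound and the correctness of the algorithm follow.

## 1 Introduction

#### Mean-payoff and energy games

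Two players, Min and Max, build an infinite path in a finite graph with integer weights, the owner of the current vertex choosing the next edge. They compete over the long-run average weight in the mean-payoff game, over the supremum of the partial sums in the energy game, and over their infimum in the dual-energy game. Memoryless strategies are optimal in all three [1, 5], and the sign of a mean-payoff value can be read from which of the two energy values are finite [2].

Consider a game with $n$ vertices, $m$ edges and largest absolute weight $N$. The GKK algorithm [6] solves it by a sequence of potential reductions, each costing $O(m)$. Pisaruk's work [11] bounds their number by $O(n^2N)$, whereas the value iteration of Brim et al. [2] takes total time $O(mnN)$. Recent preprints give quasipolynomial algorithms [9, 10] and strongly polynomial ones of high degree (see [3]).

Call a game *simple* if none of its simple cycles has sum zero. Ohlmann [7, Theorem 11] showed that over simple games the GKK algorithm needs at most $N+E^++E^-+1$ iterations, where $E^+$ and $E^-$ are the largest absolute values of finite energy and dual-energy values. This never exceeds $nN+1$ and can be much smaller.

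His proof, the only one we know of, follows the energy values through the intermediate games. A theorem describes how they change under so-called safe potentials, and implies that such potentials compose. An argument on strategies shows that each GKK step is safe for both players. A monotonicity lemma then locates the negative and positive vertices, and paths of zero edges to these vertices identify the winning regions.

#### Our contribution

We prove the same bound, for the same algorithm and the same class of simple games, without considering the values of any intermediate game. A *box solution of width $D$* is a potential satisfying the optimality equations clipped to $[0,D]$. The proof consists of three observations.

1. After steps of total length $\Delta$, the algorithm holds a box solution of width $\Delta$.
2. There is at most one box solution of each width.
3. For $D\ge N+E^++E^-$, the finite energy values, together with the finite dual-energy values raised by $D$, form a box solution of width $D$.

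Each is checked in a few lines on the edges leaving one vertex. Safe potentials, the theorem on their effect, their composition and the final argument on zero paths are no longer needed. The only result we import is positional determinacy. We do not revisit the complementary $O(2^{n/2})$ bound of [7], which adapts an analysis of Dorfman, Kaplan and Zwick [4].

The ingredients have precedents. Box solutions and their uniqueness appear in OpenAI's quasipolynomial algorithms ([9], restated in [10, Section 2]), where a wide box solution is also shown to split into two bands, one per winning region. We reprove uniqueness by the usual maximum principle. The first observation is a variant of the monotonicity lemma of [6] (see [7, Lemma 9 and Corollary 10]). Assembling one potential from energy and dual-energy values, and gluing potentials by a large shift, both appear in [8, Section 2 and Lemma 4]. What we add is the identification of the GKK potentials with box solutions, and the resulting derivation of the bound.

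Section 2 recalls standard facts, Section 3 describes the algorithm, and Section 4 contains the proof.

## 2 Preliminaries

#### Mean-payoff and energy games

A *game* $\mathcal G$ consists of a finite directed graph $(V,E)$ in which every vertex has an outgoing edge, weights $w:E\to\mathbb Z$, and a partition $V=V_{\mathrm{Min}}\sqcup V_{\mathrm{Max}}$. We put $n=|V|$, $m=|E|$ and $N=\max_e|w(e)|$. An infinite path whose first $k$ weights have sum $S_k$ (so $S_0=0$) is evaluated by
$$
\mathrm{MP}=\limsup_k S_k/k,\qquad \mathrm{En}^+=\sup_{k\ge0} S_k,\qquad \mathrm{En}^-=\inf_{k\ge 0} S_k .
$$
A *positional strategy* selects one outgoing edge at each vertex of its player.

**Theorem 1** ([1, 5])**.** *For each $\mathrm{val}\in\{\mathrm{MP},\mathrm{En}^+,\mathrm{En}^-\}$ there are values $\mathrm{val}(v)\in[-\infty,\infty]$, for $v\in V$, and positional strategies $\sigma$ for Min and $\tau$ for Max, such that every infinite path from $v$ evaluates to at most $\mathrm{val}(v)$ if it follows $\sigma$, and to at least $\mathrm{val}(v)$ if it follows $\tau$.*

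These guarantees hold against arbitrary play, so allowing memory does not change the values. Splitting off the first move therefore gives the usual optimality equations
$$
\begin{aligned}
\mathrm{En}^+(v)&=\max\Big(0,\ \operatorname*{opt}_{vv'\in E}\big(w(vv')+\mathrm{En}^+(v')\big)\Big),\\
\mathrm{En}^-(v)&=\min\Big(0,\ \operatorname*{opt}_{vv'\in E}\big(w(vv')+\mathrm{En}^-(v')\big)\Big),
\end{aligned}\tag{1}
$$
where $\operatorname{opt}$ is $\min$ for $v\in V_{\mathrm{Min}}$ and $\max$ for $v\in V_{\mathrm{Max}}$.

We say that at $v$ a player *can force* an edge with some property if either the player owns $v$ and some outgoing edge has the property, or the opponent owns $v$ and all outgoing edges have it. The *dual* of a statement is obtained by exchanging the players and negating the weights.

#### Potential reductions

A *potential* is a map $\phi:V\to\mathbb Z$. It defines a game $\mathcal G_\phi$, with the same graph and owners, by
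$$
w_\phi(vv')=w(vv')+\phi(v')-\phi(v).
$$
Every cycle has the same sum in $\mathcal G$ and in $\mathcal G_\phi$, so one game is simple if and only if the other is. We write $\mathbf 1_X$ for the indicator function of $X\subseteq V$.

#### Simple games

Let $V^-$ and $V^+$ be the sets of vertices of negative and of positive mean-payoff value. The next consequence of Theorem 1 is standard (see [2]).

**Corollary 2.** *In a simple game, $V^-$ and $V^+$ partition $V$. Over $V^-$ we have $\mathrm{En}^+\le(|V^-|-1)N$ and $\mathrm{En}^-=-\infty$. Over $V^+$ we have $\mathrm{En}^-\ge-(|V^+|-1)N$ and $\mathrm{En}^+=\infty$.*

*Proof.* Take $\sigma$ and $\tau$ optimal for $\mathrm{MP}$. A path following both eventually repeats a simple cycle, so no mean-payoff value is zero. A path from $V^-$ following $\sigma$ stays in $V^-$ and contains only negative cycles. Deleting cycles shows that its partial sums are at most $(|V^-|-1)N$ and tend to $-\infty$. The argument for $V^+$ is dual. ∎

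We set $E^+=\max_{V^-}\mathrm{En}^+$ and $E^-=\max_{V^+}(-\mathrm{En}^-)$, an empty maximum being $0$, and
$$
K=N+E^++E^-.
$$
Corollary 2 gives $K\le nN$.

## 3 The GKK algorithm

We use the algorithm as defined in [7, Section 3]. In a simple game the zero edges form an acyclic graph, so every play meets a non-zero weight within $n$ moves. By backward induction, $V$ splits into the set $N^*$ from which Min can make the first such weight negative, and the set $P^*$ from which Max can make it positive. In particular, at each vertex of $N^*$, Min can force an edge which is negative, or is zero and ends in $N^*$.

An edge leaving a vertex $v\in N^*$ is *critical* if

- $v\in V_{\mathrm{Max}}$ and the edge ends in $P^*$; or
- $v\in V_{\mathrm{Min}}$ has no non-positive edge to $N^*$, and the edge has least weight among those leaving $v$.

By the preceding remark, these edges are negative and end in $P^*$. Critical edges leaving vertices of $P^*$ are defined dually; they are positive and end in $N^*$. The *step length* $\delta\ge1$ is the least absolute weight of a critical edge, or $\infty$ if there is none. (It is written $\min(-\delta^-,\delta^+)$ in [7].)

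Given a simple game $\mathcal G$, the algorithm starts with the potential $\Phi=0$ and the counter $\Delta=0$, and repeats the following *iteration*.

> Compute $N^*$, $P^*$ and $\delta$ in $\mathcal G_\Phi$. If $\delta=\infty$, stop. Otherwise add $\delta\mathbf 1_{P^*}$ to $\Phi$ and $\delta$ to $\Delta$.

An iteration takes time $O(m)$. We need only two properties of it.

**Lemma 3.** *Let $N^*$, $P^*$ and $\delta$ be computed in $\mathcal G_\Phi$, and let $s$ be an integer with $0\le s\le\delta$. In $\mathcal G_{\Phi+s\mathbf 1_{P^*}}$:*

*(a) Min can force a non-positive edge at each vertex of $N^*$, and Max can force a non-negative edge at each vertex of $P^*$;*

*(b) if $s=\delta$, some edge between $N^*$ and $P^*$ has weight zero.*

*Proof.* Adding $s\mathbf 1_{P^*}$ leaves the edges inside $N^*$ or inside $P^*$ unchanged, and brings each critical edge $s$ closer to zero. This gives (b). In $\mathcal G_\Phi$, at each vertex of $N^*$, Min can force a non-positive edge which ends in $N^*$ or is critical. Such an edge stays non-positive. Together with the dual statement, this gives (a). ∎

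## 4 The pseudopolynomial bound

Fix a simple game $\mathcal G$; all values below refer to it. For an integer $D\ge0$, a potential $\psi:V\to\{0,\dots,D\}$ is a *box solution of width $D$* if at every vertex $v$:

- if $\psi(v)<D$, then Min can force a non-positive edge in $\mathcal G_\psi$;
- if $\psi(v)>0$, then Max can force a non-negative edge in $\mathcal G_\psi$.

Equivalently, $\psi(v)$ is $\operatorname{opt}_{vv'\in E}(w(vv')+\psi(v'))$ clipped to $[0,D]$. Duality replaces $\psi$ by $D-\psi$ and exchanges the two conditions.

We first show that the algorithm moves along box solutions.

**Lemma 4.** *Consider an iteration which starts from $\Phi,\Delta$ and computes $N^*,P^*,\delta$. For every integer $s$ with $0\le s\le\delta$, the potential $\Phi+s\mathbf 1_{P^*}$ is a box solution of width $\Delta+s$.*

*Proof.* The zero potential is a box solution of width $0$, so by induction on the iterations we may assume that $\Phi$ is one of width $\Delta$. The new potential takes values in $[0,\Delta+s]$.

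Let $v\in N^*$. The condition for Min holds by Lemma 3(a). The condition for Max is inherited from $\Phi$, since the potential of $v$ is unchanged and no edge leaving $v$ has lost weight.

Let $v\in P^*$. The condition for Max holds by Lemma 3(a). The condition for Min is inherited from $\Phi$, since the potential of $v$ and the width have both grown by $s$ and no edge leaving $v$ has gained weight. ∎

**Lemma 5** (cf. [9, 10])**.** *There is at most one box solution of each width $D$.*

*Proof.* Suppose that $\phi$ and $\psi$ are two of them and that $\phi-\psi$ has a positive maximum. Let $X$ be the set where it is attained, and let $v\in X$. Then $\phi(v)>0$ and $\psi(v)<D$, so at $v$ Max can force an edge with $w_\phi\ge0$ and Min can force an edge with $w_\psi\le0$. One of these inequalities holds for all outgoing edges, so some edge $vv'$ satisfies both. For this edge,
$$
0\le w_\phi(vv')-w_\psi(vv')=(\phi-\psi)(v')-(\phi-\psi)(v)\le 0 .
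$$
Hence $v'\in X$ and $w_\phi(vv')=w_\psi(vv')=0$. Following such edges within $X$ closes a simple cycle of sum zero, a contradiction. ∎

For large widths we can exhibit the solution.

**Lemma 6.** *For every integer $D\ge K$, a box solution of width $D$ is given by*
$$
\psi_D(v)=\begin{cases}\mathrm{En}^+(v)&\text{if }v\in V^-,\\ D+\mathrm{En}^-(v)&\text{if }v\in V^+.\end{cases}
$$

*Proof.* The values of $\psi_D$ lie in $[0,E^+]$ over $V^-$ and in $[D-E^-,D]$ over $V^+$. So they lie in $[0,D]$, and
$$
\psi_D(u')-\psi_D(u)\ \ge\ N+(D-K)\qquad\text{for all }u\in V^-,\ u'\in V^+.\tag{2}
$$
By duality it suffices to check the two conditions at a vertex $v\in V^-$.

By (1), Min can force an edge $vv'$ with $w(vv')+\mathrm{En}^+(v')\le\mathrm{En}^+(v)$. Such an edge ends in $V^-$, since $\mathrm{En}^+(v')$ is finite, and is therefore non-positive in $\mathcal G_{\psi_D}$.

If $\psi_D(v)>0$, then by (1) Max can force an edge $vv'$ with $w(vv')+\mathrm{En}^+(v')\ge\mathrm{En}^+(v)$. Such an edge is non-negative in $\mathcal G_{\psi_D}$: by this inequality if $v'\in V^-$, and by (2) if $v'\in V^+$. ∎

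The three lemmas give Ohlmann's bound.

**Theorem 7.** *Over a simple game, the finite step lengths of the GKK algorithm add up to at most $N+E^++E^-$. Hence the algorithm stops within $N+E^++E^-+1\le nN+1$ iterations, including the last one, which finds $\delta=\infty$.*

*Proof.* Suppose that an iteration starting from $\Phi,\Delta$ has a finite step length $\delta$ with $D:=\Delta+\delta>K$. Lemma 4, applied with $s=\delta$ and $s=\delta-1$, provides box solutions of widths $D$ and $D-1\ge K$. By Lemmas 5 and 6,
$$
\Phi+\delta\mathbf 1_{P^*}=\psi_D\qquad\text{and}\qquad\Phi+(\delta-1)\mathbf 1_{P^*}=\psi_{D-1}.
$$
Subtracting gives $P^*=V^+$. By Lemma 3(b), some edge between $V^-$ and $V^+$ thus has weight zero in $\mathcal G_{\psi_D}$. This is impossible, since by (2) the potentials of its endpoints differ by more than $N$.

So $\Delta$ never exceeds $K$. Every iteration with $\delta<\infty$ raises it by at least one, and the bound follows. ∎

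The same identification shows that the output is correct.

**Corollary 8.** *When the algorithm stops on a simple game, $N^*=V^-$ and $P^*=V^+$. Moreover $\mathrm{En}^+=\Phi$ over $N^*$ and $\mathrm{En}^-=\Phi-\Delta$ over $P^*$.*

*Proof.* As $\delta=\infty$, Lemmas 4, 5 and 6 give $\Phi+s\mathbf 1_{P^*}=\psi_{\Delta+s}$ for all integers $s\ge K$. Comparing two consecutive values of $s$ gives $P^*=V^+$, and the rest is the definition of $\psi_{\Delta+s}$. ∎
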